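# Leverage is Not Behavior: The Exact Accuracy Limit of Output-Space Diagnostics for NPO and SimNPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Amiri, and Magdon-Ismail express the output gap between gradient-based unlearning and retraining through two leverage matrices. In linear regression their formula is exact for GradDiff, but for NPO and SimNPO it freezes the adaptive weights. We ask how accurate any leverage formula can be when the weights are allowed to move, and we determine the minimax error exactly.

For SimNPO with inverse temperature $\beta$ and stability fraction $s$, the optimal root-mean-square error is zero for $s\le2$, equals $\sqrt{2\log(s-1)/\beta}$ for $2\le s\le3$, and grows like $0.196\,s/\sqrt\beta$. For NPO it is unbounded for every $s>1$, so the rule $s<1$ has the best possible constant. The upper bound comes from a new convex leverage formula. The lower bound comes from datasets with identical leverage matrices and residuals on which unlearning ends in any prescribed well of the objective. Finally, beating the same square-root error for a global minimizer is NP-hard, even with access to all the data.

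## 1 Introduction

Machine unlearning aims to reproduce the model that would have been trained without a given forget set. Practical methods descend on the retain loss while ascending on the forget loss. GradDiff gives all forget examples the same weight. NPO [2] and SimNPO [3] reduce an example's weight as its loss grows.

Zhao et al. [1] propose to predict the outputs of these methods before running them, using forget self-leverage $K_{ff}$, retain cross-leverage $K_{rf}$, and the forget residuals. Their linear GradDiff formula is an identity and cannot be improved. Their NPO and SimNPO formulas are approximations, with weights frozen at the retrained model. They also observe a neural-network run that reaches a stationary branch their predictor misses, and they ask whether richer curvature information would give better diagnostics.

We determine how far this approach can go in their linear setting. Leverage fixes the outputs at every stationary point. It does not fix which stationary point a run reaches, and the cost of this ambiguity can be computed exactly.

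We make four contributions:

1. **Steering theorem.** One extra forget example, with a tiny residual and zero leverage on the other forget examples, can send the run to any well of the objective. No fixed number of curvature moments reveals which well.
2. **Optimal leverage formula.** We replace the frozen weights by an explicit envelope of the ascent force. The resulting convex equation approximates every stationary point, and its error is minimax optimal on both forget and retain outputs.
3. **Sharp stability rules.** We find the exact thresholds for NPO and SimNPO. Above the SimNPO threshold, leverage cannot distinguish nearly perfect unlearning from failure.
4. **Computational limit.** For global minimizers, a matching barrier applies to every polynomial-time diagnostic when $2<s\le3$, unless P = NP.

## 2 Related Work

### 2.1 Analyses of gradient-based unlearning

The closest work is [1], whose objectives and stability fraction we adopt. It gives a sufficient condition for positive definiteness of the frozen models, but no lower bound on prediction error. Zhang et al. [2] analyze how quickly NPO diverges in a logistic model. Mavrothalassitis et al. [4] give low-dimensional examples in which descent–ascent is trapped in poor local minima. Chang and Khanna [5] study the linear stability of unlearning. To our knowledge, the optimal accuracy of a leverage diagnostic has not been determined before.

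### 2.2 Limits of partial information

Recent lower bounds show that an unlearner cannot recover the retrained model from limited stored or local information [6, 7]. Our diagnostic is given the retrained outputs. Its task is to predict what the unlearning algorithm does.

### 2.3 Nonconvex penalties and approximate monotonicity

It is classical that a quadratic can absorb the negative curvature of a penalty [9]. Loh and Wainwright [8] control all stationary points under a restricted form of this condition. We work beyond the convexity threshold.

Several of our tools have antecedents. The modulus $\omega$ below measures $\varepsilon$-monotonicity [10], and our envelope resembles McShane's extension [11]. The hidden coordinates in the steering construction are an overdamped version of Zwanzig's heat bath [12]. Two-point lower bounds are standard in optimal recovery [13]. Hardness of nonconvex penalized regression appears in [14], and hardness of approximating a witness in [15].

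## 3 Problem Setup

We use the ridge regression model of [1], with every objective multiplied by the sample size $n$. Our leverage matrices are therefore theirs divided by $n$.

The training matrix $X$ consists of retain rows $X_r$ and $m$ forget rows $X_f$. The retrained model $\theta_r^\star$ minimizes
$$\mathcal R(\theta)=\tfrac12\|X_r\theta-y_r\|^2+\tfrac\lambda2\|\theta\|^2,\qquad\lambda>0,$$
and the original model $\theta^\star$ minimizes $\mathcal R(\theta)+\frac12\|X_f\theta-y_f\|^2$. Set
$$H=X_r^\top X_r+\lambda I,\quad K_{af}=X_aH^{-1}X_f^\top,\quad e_f^+=X_f\theta^\star-y_f,\quad e_f^-=X_f\theta_r^\star-y_f .$$
As in [1], the normal equations give
$$e_f^-=(I+K_{ff})e_f^+,\qquad \theta^\star=\theta_r^\star-H^{-1}X_f^\top e_f^+ .\tag{1}$$

**Adaptive reweighting.** The unlearning objective is
$$\Phi(\theta)=\mathcal R(\theta)+\rho\sum_{j=1}^m\phi_j(x_j^\top\theta-y_j),\qquad\rho>0.$$
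We call $f_j=-\phi_j'$ the *force* on example $j$. With $\sigma$ the logistic function, the objectives of [1, Appendix A.6] use
$$\phi^{(r)}(u)=\tfrac1\beta\log\big(1+e^{-\beta(u^2-r^2)/2}\big),\qquad f^{(r)}(u)=u\,\sigma\big(-\beta(u^2-r^2)/2\big).$$
NPO takes the original model as its reference, so example $j$ has $r=(e_f^+)_j$. SimNPO has $r=0$.

We also allow any *fixed rule*: all examples share one real-analytic force $f$, with $f$ and $f'$ bounded and $\sup f'>0$. SimNPO is a fixed rule. Unless stated otherwise, our results cover NPO and all fixed rules.

**Runs and gaps.** The *run* is the gradient flow of $\Phi$ from $\theta^\star$. It is bounded because $\Phi$ is coercive, and bounded analytic gradient flows converge to stationary points [16]. The gap on inputs $X_a$ is $g_a=X_a(\theta-\theta_r^\star)$. With $\mathbf f=(f_j)_j$ acting coordinatewise, stationary points correspond bijectively to solutions of
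$$g_f=\rho K_{ff}\,\mathbf f(e_f^-+g_f),\qquad\text{and then}\quad g_a=\rho K_{af}\,\mathbf f(e_f^-+g_f).\tag{2}$$
The *stability fraction* is $\rho\lambda_{\max}(K_{ff})$. If it is at most $s$, then for all $\delta$,
$$\rho\|X_f\delta\|^2\le s\|\delta\|_H^2,\qquad\text{where }\|\delta\|_H^2=\delta^\top H\delta.\tag{3}$$

**Leverage diagnostics.** Fix an integer $q\ge1$. The *leverage profile* consists of $\rho$, $\lambda$, all labels, the outputs $X\theta^\star$ and $X\theta_r^\star$, the spectrum of $H$, and the matrices
$$XH^kX_f^\top,\qquad -q\le k\le q.$$
The case $k=-1$ gives both leverage matrices, and $k=0$ gives the Euclidean Gram matrices of [1].

A *diagnostic* is any map from profiles to predictions $\hat g_f$ of the run's final forget gap. Define
$$\mathcal E(s)=\inf_{\text{diagnostics}}\ \sup\ \|\hat g_f-g_f\|/\sqrt m .$$
The supremum is over all datasets and all $\rho$ with stability fraction at most $s$. For NPO we also require $\|e_f^+\|_\infty\le a$, for a given $a>0$.

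## 4 Output-Space Prediction Limits

### 4.1 Leverage does not select the endpoint

A *template* consists of a positive definite $d\times d$ matrix $B$, a matrix $Z\in\mathbb R^{m\times d}$ with rows $z_j^\top$, and a vector $e\in\mathbb R^m$. Let $S=ZB^{-1}Z^\top$, and let $r$ be the orthogonal projection of $e$ onto $\ker Z^\top$. Define
$$\Psi(\theta)=\tfrac12\theta^\top B\theta+\sum_j\phi_j(e_j+z_j^\top\theta),$$
where NPO uses the references $r_j$. For a fixed rule, every objective $\Phi/\rho$ has this form up to a translation and an additive constant.

A *well* is a compact set $U$ with $\min_U\Psi<\min_{\partial U}\Psi$. Every strict local minimizer lies in arbitrarily small wells.

**Theorem 1 (Steering).** *Let $U_1,\dots,U_J$ be wells of a template, and let $\varepsilon>0$. There are $\rho>0$ and datasets $\mathcal D_1,\dots,\mathcal D_J$, each with $m+1$ forget examples, such that:*

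1. *all of them have the same leverage profile;*
2. *$\rho K_{ff}=S\oplus\kappa$ and $e_f^-=(e,e_0)$, where $\kappa$, $|e_0|$, and $\|e_f^+-(r,0)\|$ are at most $\varepsilon$;*
3. *the run on $\mathcal D_i$ ends with $g_f=(Z\theta_i,g_0)$ for some $\theta_i\in U_i$ and $|g_0|\le\varepsilon$.*

*The ratio $\lambda/\lambda_{\min}(H)$ can be taken arbitrarily small.*

Appendix A.2 contains the proof. The extra example displaces $\theta^\star$ in directions that the other forget examples do not see. As retain descent removes this displacement, it exerts a transient force on their outputs. We can prescribe that force while cancelling its contribution to the profile.

For example, take SimNPO with $Z=I$, $B=I/s$, $e=0$, and $s>2$. The objective is a sum of $m$ symmetric double wells. Theorem 1 gives $2^m$ datasets with one profile and nearly identical final per-example forget losses. Their output gaps realize all $2^m$ sign patterns.

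### 4.2 An optimal leverage formula

A diagnostic must therefore approximate all wells at once. For a force $f$ and $\mu>0$, define
$$\omega_f(\mu)=\sup_{u,v}\big\{(u-v)(f(u)-f(v))-\mu(u-v)^2\big\},$$
which is finite and nonnegative. The *envelope* of $f$ is
$$\tilde f(v)=\inf_{t>0}\Big\{f(v-t)+\mu t+\frac{\omega_f(\mu)}{4t}\Big\}.\tag{4}$$

**Theorem 2 (Envelope formula).** *Suppose the stability fraction is at most $s$, and let $0<\mu<1/s$. Replace each force in (2) by its envelope. The resulting equation has a unique solution $\tilde g$, and every stationary point of the true objective satisfies*
$$\max\Big\{\|g_f-\tilde g_f\|^2,\ \frac s\rho\|g_r-\tilde g_r\|^2\Big\}\le\frac{s}{4(1-s\mu)}\sum_{j=1}^m\omega_{f_j}(\mu).$$

See Appendix A.3. The formula uses the same leverage matrices and residuals as the frozen one. It can be evaluated by a linearly convergent iteration that multiplies by $K_{ff}$ once per step. Our main result is that its error bound cannot be lowered.

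**Theorem 3 (Exact minimax error).** *Let $f$ be the force of a fixed rule, or let $f=f^{(a)}$ for NPO. Put $s_\star=1/\sup f'$. For every $q\ge1$, we have $\mathcal E(s)=0$ when $s\le s_\star$, and*
$$\mathcal E(s)^2=\inf_{0<\mu<1/s}\frac{s\,\omega_f(\mu)}{4(1-s\mu)}\qquad\text{when }s>s_\star.\tag{5}$$
*The minimax value of the retain error $\sqrt{s/(\rho m)}\,\|\hat g_r-g_r\|$ is also $\mathcal E(s)$.*

Appendix A.4 gives the proof. The answer does not depend on $q$, so additional curvature moments give no worst-case improvement.

### 4.3 NPO and SimNPO

**Corollary 1 (Closed forms).** *Consider NPO, or SimNPO with $a=0$. Then $s_\star=1+e^{-\beta a^2/2}$, and for $s>s_\star$,*
$$\mathcal E(s)\ge b:=\sqrt{a^2+\tfrac2\beta\log(s-1)},$$
*with equality whenever $\beta b^2(1-1/s)\le1$. As $s\to\infty$, $\mathcal E(s)\sim Fs/2$, where $F=\max f^{(a)}$.*

| Method | Stability fraction | Optimal error |
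|---|---|---|
| GradDiff [1] | $s<1$ | $0$ |
| SimNPO | $s\le2$ | $0$ |
| SimNPO | $2<s\le3$ | $\sqrt{2\log(s-1)/\beta}$ |
| SimNPO | $s\to\infty$ | $(0.196\ldots+o(1))\,s/\sqrt\beta$ |
| NPO, unrestricted residuals | $s\le1$ | $0$ |
| NPO, unrestricted residuals | $s>1$ | $\infty$ |

*Table 1: The smallest worst-case RMS error of a leverage diagnostic on the forget outputs.*

By (2), the trivial prediction $\hat g_f=0$ has error at most $Fs$. For large $s$, the entire profile therefore buys only a factor of two.

The frozen SimNPO formula, which [1] offers as a local approximation, has unbounded error for every $s>2$. On one example it predicts $sw\,e_f^-/(1-sw)$, where $w=\sigma(-\beta(e_f^-)^2/2)$. This has a pole at $e_f^-=b$.

An auditor may care only about the size of the gap. That question is as hard, up to a constant factor.

**Corollary 2 (Success and failure look alike).** *There is an absolute constant $c>0$ with the following property for SimNPO. For every $s>2$ and $\varepsilon>0$, there are two datasets with one profile and stability fraction at most $s$, whose final RMS forget gaps are at most $\varepsilon$ and at least $c\,\mathcal E(s)$, respectively.*

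For SimNPO, [1] also chooses $\rho$ through the *weighted* fraction $\rho\lambda_{\max}(W^{1/2}K_{ff}W^{1/2})$. Here $W$ is the diagonal matrix of weights at $\theta_r^\star$.

**Corollary 3 (The weighted rule does not control the run).** *For every $s_W>0$, every leverage diagnostic has unbounded error on SimNPO instances with weighted fraction $s_W$.*

The three corollaries are proved in Appendix A.5.

### 4.4 Global minimizers

One can instead define the unlearned model as a global minimizer of $\Phi$. Leverage then determines the possible outputs, but computing them is hard.

**Theorem 4 (Computational limit).** *Fix rational $s>2$ and $\beta>0$. Let $b=\sqrt{2\log(s-1)/\beta}$ and $0<\varepsilon<b$. Suppose a polynomial-time algorithm, given any rational dataset and $\rho$ with stability fraction $s$, outputs a vector within RMS distance $b-\varepsilon$ of the forget gap of some global SimNPO minimizer. Then P = NP. The same holds for NPO.*

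The reduction is in Appendix A.6. Theorem 2 covers global minimizers as well. For SimNPO with $2<s\le3$, the number $b$ is thus both the information limit for runs and the polynomial-time limit for minimizers.

## 5 Limitations and Discussion

We treat scalar outputs and squared loss, the setting of the linear gap table in [1]. We do not claim the same constants for cross-entropy or neural networks. The upper bound holds for any optimizer that reaches a stationary point, while the steering theorem concerns gradient flow.

The lower bounds are worst-case statements. Their datasets have small $\rho$, and we do not bound their dimension, which depends on $q$. The NPO construction uses one example whose retrained residual may be large. Outside the equality range of Corollary 1, the exact error is given by the variational formula (5) rather than a closed form. We have not determined the best polynomial-time error for global minimizers at large $s$.

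The results suggest checking the unweighted stability fraction before trusting a predicted gap. Up to the threshold, equation (2) gives the endpoint exactly. Above it, Theorem 2 gives a prediction with a guaranteed error radius.

## 6 Conclusion

For adaptively reweighted unlearning in ridge regression, leverage determines behavior up to a sharp stability threshold. Beyond it, dynamics invisible to leverage can select the endpoint. The resulting worst-case error is exactly (5), and the envelope formula achieves this value as $\mu$ is optimized.

## Appendix A: Proofs and Detailed Derivations

### A.1 Auxiliary control lemma

Fix an integer $Q\ge0$. Call a finite sum $p(t)=\sum_l\xi_le^{-\gamma_lt}$, with distinct $\gamma_l>0$ and $\xi_l\in\mathbb R^d$, *invisible* if
$$\sum_l\gamma_l^k\xi_l=0\qquad(|k|\le Q).\tag{6}$$

**Lemma 1.** *Let $\Psi$ be smooth with Lipschitz gradient, let $U$ be a well, and let $\theta_0\in\mathbb R^d$. There are an invisible $p$ and $\delta>0$ such that every $C^1$ curve with*
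$$\|\theta(0)-\theta_0\|\le\delta,\qquad\sup_{t\ge0}\|\dot\theta+\nabla\Psi(\theta)-p\|\le\delta$$
*lies in $U$ for all $t\ge1$.*

*Proof.* We first show that invisible sums uniformly approximate every continuous function on $[0,\infty)$ that vanishes at $0$ and at infinity. It suffices to treat $d=1$.

Let a finite signed measure $\nu$ annihilate all invisible sums. On the space of exponential sums, integration against $\nu$ vanishes on the common kernel of the functionals in (6). It is therefore a linear combination of them:
$$\int e^{-\gamma t}\,d\nu(t)=\sum_{|k|\le Q}\alpha_k\gamma^k\qquad(\gamma>0).$$
The left side is bounded, so $\alpha_k=0$ for $k\ne0$. By uniqueness of Laplace transforms, $\nu$ is supported at $0$. The Hahn–Banach and Riesz representation theorems give the approximation claim.

Let $\theta_1$ minimize $\Psi$ on $U$. It is an interior point, so $\nabla\Psi(\theta_1)=0$. By Sard's theorem, there is a regular value $\ell$ strictly between $\Psi(\theta_1)$ and $\min_{\partial U}\Psi$. The set $N=\{\theta\in U:\Psi(\theta)<\ell\}$ is open. On its compact boundary, $\Psi=\ell$ and $\|\nabla\Psi\|\ge\delta_0>0$.

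Choose a smooth path $\pi$ on $[0,1]$ from $\theta_0$ to $\theta_1$, with $\dot\pi(0)=-\nabla\Psi(\theta_0)$ and $\dot\pi(1)=0$. Set $p_0=\dot\pi+\nabla\Psi(\pi)$ on $[0,1]$ and $p_0=0$ afterwards. This function is continuous and vanishes at $0$. Given $\delta$, take an invisible $p$ uniformly within $\delta$ of $p_0$.

For any curve as in the statement, Grönwall's inequality gives $\|\theta(1)-\theta_1\|\le3\delta e^{\mathrm{Lip}(\nabla\Psi)}$. Hence $\theta(1)\in N$ for small $\delta$. If also $2\delta<\delta_0$, then at any later visit to $\partial N$,
$$\tfrac{d}{dt}\Psi(\theta)\le-\|\nabla\Psi\|\big(\|\nabla\Psi\|-2\delta\big)<0.$$
This rules out a first exit from $N$. ∎

### A.2 Proof of Theorem 1

Put $\theta^\rho=-B^{-1}Z^\top(\rho I+S)^{-1}e$. Since $\ker S=\ker Z^\top$, this has a limit $\theta_0$ as $\rho\to0$, and $\rho(\rho I+S)^{-1}e\to r$.

Apply Lemma 1 to $\theta_0$ and each $U_i$, with $Q=2q+1$. This gives controls $p_i(t)=\sum_l\xi^i_le^{-\gamma_lt}$ and a common $\delta$. By inserting zero coefficients, we may assume that they use the same rates.

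**Construction.** Introduce one hidden vector $\zeta_l\in\mathbb R^d$ for each rate, and write $\Gamma\zeta=(\gamma_l\zeta_l)_l$. For $\eta>0$, let $M$ be the matrix of the positive definite form
$$\theta^\top B\theta+\sum_l\gamma_l\|\zeta_l-\eta\theta/\gamma_l\|^2 .$$
Direct multiplication gives
$$M\big(\theta,(\eta\theta/\gamma_l)_l\big)=(B\theta,0),\qquad M(0,\zeta)=\Big(-\eta\sum_l\zeta_l,\ \Gamma\zeta\Big).\tag{7}$$

The parameter space consists of $J$ copies of the $(\theta,\zeta)$ space. Let $\bar M=M^{\oplus J}$ and $H=\rho\bar M$. Let $v$ have component $(0,\xi^i/\eta)$ in copy $i$, and put $V=v^\top\bar Mv$. Dataset $\mathcal D_i$ has three parts:

- There are $m$ forget examples with labels $-e_j$. Their features equal $z_j$ in the $\theta$ slot of copy $i$ and vanish elsewhere.
- There is one further forget example, with feature $x_0=\sqrt\rho\,\bar Mv$ and label $\sqrt\rho\,(1+V)$.
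- The retain data are $X_r=O_i(H-\lambda I)^{1/2}$ and $y_r=0$. Here $\lambda\in(0,\lambda_{\min}(H))$ is arbitrary, and $O_i$ is an orthogonal matrix chosen below.

The retain Hessian is $H$, and $\theta_r^\star=0$.

**The profiles agree.** By (6) and (7), $M^k(0,\xi^i)=(0,\Gamma^k\xi^i)$ for $-Q\le k\le Q+1$. Thus $H^kx_0$ vanishes in every $\theta$ slot for $|k|\le Q$. For these $k$, the matrix $X_fH^kX_f^\top$ is block diagonal and independent of $i$.

Let $C_i$ be the matrix with column blocks $(H-\lambda I)^{1/2}H^kX_f^\top$, for $|k|\le q$, formed from $\mathcal D_i$. Its Gram matrix involves only powers of $H$ between $-2q$ and $2q+1$, so it is independent of $i$. We can therefore choose $O_i$ with $O_iC_i=C_1$. Now all the matrices $XH^kX_f^\top$ in the profile agree. The labels agree by construction, and $X\theta^\star$ agrees by (1). This proves part 1.

The first identity in (7) gives $K_{ff}=(S/\rho)\oplus V$. Hence
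$$e_f^-=\big(e,-\sqrt\rho\,(1+V)\big),\qquad e_f^+=\big(\rho(\rho I+S)^{-1}e,\ -\sqrt\rho\big).$$
For fixed $\eta$, part 2 follows as $\rho\to0$. All forces stay uniformly bounded in this limit. The forces of the first $m$ examples converge uniformly on $\mathbb R$ to those of the template.

**The run follows the control.** Rescale time so that the run is the gradient flow of $\Phi/\rho$. By (1), its initial state in copy $i$ is
$$\theta(0)=\theta^\rho,\qquad\zeta_l(0)=\eta\theta^\rho/\gamma_l+\xi^i_l/\eta .$$
Set $\chi=\zeta-e^{-\Gamma t}\xi^i/\eta$, and let $f_0$ denote the current force on the extra example. By (7),
$$\frac{d}{dt}(\theta,\chi)=-M(\theta,\chi)+\Big(p_i(t)+Z^\top\mathbf f(e+Z\theta),\ \frac{\sqrt\rho}{\eta}f_0\,\Gamma\xi^i\Big).$$
Take $\eta$ small and $\rho\le\eta^2$. The initial state and the forcing are then bounded independently of $\eta$ and $\rho$. Also $M\succeq c_0I$ for a fixed $c_0>0$, because $M\to B\oplus\Gamma$ as $\eta\to0$. Variation of constants bounds $(\theta,\chi)$ uniformly in $t$, $\eta$, and $\rho$.

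The first block of the equation reads
$$\dot\theta=-B\theta+Z^\top\mathbf f(e+Z\theta)+p_i+\eta\sum_l\chi_l-\eta^2\sum_l\gamma_l^{-1}\theta .$$
The last two terms are uniformly $O(\eta)$. Choose first $\eta$ and then $\rho$ small enough. Both hypotheses of Lemma 1 then hold, so the limit of $\theta(t)$ lies in $U_i$. Finally, (2) gives $g_0=\rho Vf_0$, which tends to zero with $\rho$. ∎

### A.3 Proof of Theorem 2

Fix one force $f$ and write $\omega=\omega_f(\mu)$. The envelope is a finite infimum of functions with the Lipschitz constant of $f$, so it is Lipschitz. Moreover,
$$\tilde f(v)-\mu v=\inf_{u<v}\Big\{f(u)-\mu u+\frac{\omega}{4(v-u)}\Big\}$$
is nonincreasing in $v$. We claim that
$$(u-v)\big(f(u)-\tilde f(v)\big)\le\mu(u-v)^2+\omega/4\qquad\text{for all }u,v.\tag{8}$$
For $u\le v$ this follows from (4). For $u=v+t'$ with $t'>0$, and any $t>0$,
$$f(v+t')-f(v-t)\le\mu(t+t')+\frac{\omega}{t+t'}\le\mu(t+t')+\frac\omega{4t}+\frac\omega{4t'}.$$
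Rearranging and taking the infimum over $t$ proves (8).

By (3) and the monotonicity above, the objective with forces $\tilde f_j$ is $(1-s\mu)$-strongly convex in $\|\cdot\|_H$. It has a unique stationary point $\tilde\theta$.

Let $\theta$ be stationary for $\Phi$, and put $\delta=\theta-\tilde\theta$. Denote the two forget residual vectors by $u$ and $\tilde u$. Subtracting the stationarity equations and applying (8) and (3) gives
$$\|\delta\|_H^2=\rho\sum_j(u_j-\tilde u_j)\big(f_j(u_j)-\tilde f_j(\tilde u_j)\big)\le s\mu\|\delta\|_H^2+\frac\rho4\sum_j\omega_{f_j}(\mu).$$
The forget bound now follows from (3). The retain bound follows from $\|X_r\delta\|\le\|\delta\|_H$.

To compute the prediction, write $\theta=\theta_r^\star+\rho H^{-1}X_f^\top\alpha$. Gradient descent in the $H$ metric with step $h$ becomes
$$\alpha\leftarrow(1-h)\alpha+h\,\tilde{\mathbf f}(e_f^-+\rho K_{ff}\alpha).$$
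Its condition number is at most $(1+s\max_j\mathrm{Lip}f_j)/(1-s\mu)$. ∎

### A.4 Proof of Theorem 3

**Two facts about NPO forces.** Write $f^{(r)}(u)=u\,w(u)$, where $w$ is even and decreasing on $[0,\infty)$. First,
$$(f^{(r)})'(u)=w(u)\big(1-\beta u^2(1-w(u))\big),\tag{9}$$
so the maximal slope is $w(0)=\sigma(\beta r^2/2)$.

Second, $f^{(r)}$ is odd, and it is subadditive on $[0,\infty)$ because $w$ decreases. In the definition of $\omega$, a pair $u>v$ of equal signs can therefore be replaced by $(u-v,0)$. Thus
$$\omega_{f^{(r)}}(\mu)=\sup_{x,y\ge0}\big\{(x+y)\big(f^{(r)}(x)+f^{(r)}(y)\big)-\mu(x+y)^2\big\}.\tag{10}$$
Both the maximal slope and (10) are nondecreasing in $|r|$.

**Below the threshold.** Every secant slope of every force is strictly less than $1/s_\star$. Equality would make a bounded analytic function affine with positive slope. If two stationary points differ by $\delta$ with $X_f\delta\ne0$, their stationarity equations give
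$$\|\delta\|_H^2<\rho\|X_f\delta\|^2/s_\star.$$
For $s\le s_\star$ this contradicts (3). Hence (2) has a unique solution, which predicts both gaps exactly.

**Above the threshold.** Let $s>s_\star$, and let $E^2$ be the right side of (5). Theorem 2, together with (10) for NPO, bounds both errors by $E$. We have $E>0$ because some secant slope exceeds $1/s$. For the lower bound, fix $0<T<4E^2$.

*Step 1: extremal pairs.* We find pairs $(u_j,v_j)$ such that, with $z_j=u_j-v_j$,
$$\|z\|^2>mT,\qquad\sum_jz_j\big(f(u_j)-f(v_j)\big)>\|z\|^2/s.\tag{11}$$
Consider the planar points
$$P(u,v)=\Big((u-v)^2-T,\ \ s(u-v)(f(u)-f(v))-(u-v)^2\Big).$$
Suppose their convex hull misses the open positive quadrant. Separation gives $\alpha,\alpha'\ge0$, not both zero, with $\alpha P_1+\alpha'P_2\le0$ for all pairs.

Letting $|u-v|\to\infty$ shows $\alpha\le\alpha'$, so we may take $\alpha'=1$. Some pair has $P_2>0$, so $\alpha>0$. With $\mu=(1-\alpha)/s\in[0,1/s)$, the separating inequality says
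$$s\,\omega_f(\mu)\le(1-s\mu)T.$$
If $\mu>0$, this gives $4E^2\le T$. If $\mu=0$, the same follows from $\omega_f(\mu')\le\omega_f(0)$ by letting $\mu'\downarrow0$. Both cases are contradictions.

Some convex combination therefore lies in the open quadrant, and its weights can be taken rational. Repeating pairs gives (11), with $m$ as large as we wish.

*Step 2: two distant wells.* Choose a scalar $B$ strictly between the two sides of the second inequality in (11). Then choose $c$ with
$$B^{-1}\sum_jz_jf(v_j)<c<B^{-1}\sum_jz_jf(u_j)-1.$$
Take $d=1$, $Z=z$, and $e_j=v_j-cz_j$, and give every example the force $f$. Then $\lambda_{\max}(S)=\|z\|^2/B<s$, and
$$\Psi'(\theta)=B\theta-\sum_jz_jf(e_j+z_j\theta)$$
is positive at $c$ and negative at $c+1$. By coercivity, $U_1=[-R,c]$ and $U_2=[c+1,R]$ are wells for large $R$. Any two of their gap vectors, one from each well, are at distance at least $\|z\|>\sqrt{mT}$. For a fixed rule, this is the template we need.

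*Step 3: realizing the NPO references.* By continuity, (11) also holds for $f^{(a')}$ with some $0<a'<a$. Duplicate every pair and carry out Step 2 with that force. Give the two copies references $a'$ and $-a'$. The resulting reference vector $r'$ satisfies $z^\top r'=0$.

Append one coordinate to form $\hat r=(r',a')$ and $\hat e=(e,e')$. Choose $e'$ so that $(\hat e-\hat r)^\top\hat r=0$. Let $\hat Z$ have columns $(z,0)$ and $\hat e-\hat r$, and let $\hat B=B\oplus\Lambda$. Then $\hat r$ is exactly the projection of $\hat e$ onto $\ker\hat Z^\top$, as a template requires.

Because the forces are bounded, the new objective is
$$\hat\Psi(\theta,\vartheta)=\Psi(\theta)+\tfrac12\Lambda\vartheta^2+\text{const}+O(|\vartheta|),$$
uniformly in $\theta$ and $\Lambda$. Take $\tau$ small and then $\Lambda$ large. The sets $U_i\times[-\tau,\tau]$ are then wells, their gap vectors remain more than $\sqrt{mT}$ apart, and $\lambda_{\max}(\hat S)<s$.

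*Step 4: indistinguishable runs.* Apply Theorem 1 with small $\varepsilon$. It gives two admissible datasets with one profile, at most $m+2$ forget examples, and $\|g_f^1-g_f^2\|>\sqrt{mT}$. Any common prediction has RMS error at least $\frac12\sqrt{mT/(m+2)}$ on one of them. Letting $m\to\infty$ and $T\uparrow4E^2$ proves $\mathcal E(s)\ge E$.

For retain outputs, let $\Delta$ be the difference of the two final force vectors, and form $\delta=\rho H^{-1}X_f^\top\Delta$ in the first dataset. The leverage matrices agree, so (2) gives $g_f^1-g_f^2=X_f\delta$ and $g_r^1-g_r^2=X_r\delta$. By (3),
$$\|X_r\delta\|^2\ge\Big(1-\frac{\lambda}{\lambda_{\min}(H)}\Big)\frac\rho s\|X_f\delta\|^2 .$$
Taking $\lambda/\lambda_{\min}(H)\to0$ gives the same lower bound. ∎

### A.5 Proofs of the corollaries

**Corollary 1.** Let $f=f^{(a)}$. Equation (9) gives the value of $s_\star$. For $s>s_\star$ we have $f(b)=b/s$. The pair $(b,-b)$ shows that $\omega_f(\mu)\ge4b^2(1/s-\mu)$, and hence $\mathcal E(s)\ge b$.

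By (9), $f'$ has one positive zero $u_0$. On $[0,u_0]$ it is a product of nonnegative decreasing functions, and beyond $u_0$ it is negative. If $\beta b^2(1-1/s)\le1$, then $0\le f'(b)<1/s$. The tangent at $b$ therefore bounds $f$ from above on $[0,\infty)$.

Put $\mu=\frac12(1/s+f'(b))$ and $k=1/s-\mu$. Inserting the tangent bound into (10), with $t=x+y$, gives
$$\omega_f(\mu)\le\sup_{t\ge0}(4bkt-kt^2)=4b^2k .$$
So $\mathcal E(s)\le b$.

Finally, $f$ vanishes at infinity, so the maximum of $f(x)+f(y)$ over $x,y\ge0$ with $x+y=t$ tends to $F$ as $t\to\infty$. By (10), $\omega_f(\mu)\sim F^2/(4\mu)$ as $\mu\to0$. Substituting in (5) gives $\mathcal E(s)\sim Fs/2$. For SimNPO, $F\approx0.393/\sqrt\beta$, and the equality condition holds on $(2,3]$ because $\frac43\log2<1$. ∎

**Corollary 2.** Rescale so that $\beta=1$, and recall that $f(u_0)=F$. For $t>0$, put $z=f(t)/F\le1$. Use the template with $Z=(1,z)^\top$ and $e=(-t,u_0)$. Then $\lambda_{\max}(S)=(1+z^2)/B$, and
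$$\Psi'(\theta)=B\theta-f(\theta-t)-zf(u_0+z\theta),\qquad\Psi'(0)=0,\qquad\Psi''(0)=B-f'(t).$$

For small $t$, take $B=\frac12-\frac{t^2}4$. The expansion $f(t)=\frac t2-\frac{t^3}8+O(t^7)$ and the identity $f'(u_0)=0$ give
$$\Psi''(0)=\tfrac{t^2}8+O(t^4)>0,\qquad\Psi'(2t)=-\tfrac{t^3}4+O(t^5)<0,\qquad\lambda_{\max}(S)\le2+Ct^2 .$$
For $2<s\le4u_0/F$, we may thus take $t=c_1\sqrt{s-2}$ with a small absolute constant $c_1$. On this range $\mathcal E(s)=O(\sqrt{s-2})$, by Corollary 1 and the bound $\mathcal E(s)\le Fs$.

For $s>4u_0/F$, take $B=2/s$ and $t=Fs/4>u_0$. Then $\lambda_{\max}(S)\le s$ and $\Psi''(0)>0$. Also $\Psi'(t+u_0)\le B(t+u_0)-F<0$.

In both cases there are arbitrarily small wells around $0$ and a well inside $[t,\infty)$. Moreover, $t$ is at least a constant multiple of $\mathcal E(s)$. Apply Theorem 1. ∎

**Corollary 3.** Take $m=d=1$, $Z=1$, $e=t$, and $B=\sigma(-\beta t^2/2)/s_W$. Then $\Psi'(0)=-f(t)<0$. For large $t$,
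$$\Psi'(-t-1)=f(1)-B(t+1)>0.$$
There are thus two wells at distance at least $t+1$. Theorem 1 with $\varepsilon<s_W$ realizes them with one profile and weighted fraction $s_W$. Let $t\to\infty$. ∎

### A.6 Proof of Theorem 4

We reduce from positive one-in-three satisfiability, which is NP-complete [17]. Given triples from $N$ Boolean variables, the problem asks whether some assignment makes exactly one variable true in each triple.

Write vectors in $\mathbb R^m$, with $m=N+1+L$, as $u=(x_1,\dots,x_N,o,t_1,\dots,t_L)$. Let $\mathcal U$ be the subspace defined by
$$t_1=\dots=t_L=:t,\qquad x_i+x_j+x_k+2o=t\quad\text{for each triple.}$$
The vector with $o=b$ and all other entries $-b$ lies in $\mathcal U$. A vector in $\mathcal U\cap\{\pm b\}^m$ with $o=t=b$ exists exactly when the instance is satisfiable. So the maximum of $2o+t$ over this set, denoted $\mathrm{opt}$, is $3b$ for satisfiable instances and $b$ otherwise.

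Let $\Pi$ be the orthogonal projector onto $\mathcal U$. It is rational and computable in polynomial time. Let $c$ represent the functional $2o+t_1$, and put $e=\eta\Pi c$ for a small rational $\eta>0$. Take
$$X_f=\Pi,\quad y_f=-e,\quad X_r=\tfrac12I,\quad y_r=0,\quad\lambda=\tfrac34,\quad\rho=s .$$
Then $H=I$ and the stability fraction is $s$. Every global minimizer lies in $\mathcal U$, since a component orthogonal to $\mathcal U$ only increases $\mathcal R$.

In the variable $u=e+\theta\in\mathcal U$, the SimNPO objective equals, up to a constant,
$$G(u)=\sum_jh(u_j)-\eta(2o+t).$$
Here $h(u)$ is $u^2/2+s\phi^{(0)}(u)$ minus its minimum. Since $h'(u)=u(1-s\sigma(-\beta u^2/2))$, the function $h$ vanishes exactly at $\pm b$. It has positive second derivative there and grows quadratically. Hence $h(u)\ge c_0\,\mathrm{dist}(u,\{\pm b\})^2$, with $c_0>0$ depending only on $s$ and $\beta$.

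The NPO objective exceeds the SimNPO objective by an amount between $0$ and $s\|e_f^+\|^2/2\le3s\eta^2$. A global minimizer of either one therefore satisfies $G(u)\le-\eta\,\mathrm{opt}+3s\eta^2$.

Round $u$ coordinatewise to $\bar u\in\{\pm b\}^m$, and let $\delta=\|u-\bar u\|$. Then
$$c_0\delta^2-3\eta\delta-\eta(2\bar o+\bar t)\le-\eta\,\mathrm{opt}+3s\eta^2.\tag{12}$$
Since $2\bar o+\bar t-\mathrm{opt}\le2b$, we get $\delta=O(\sqrt\eta)$, independently of the instance.

Fix $\eta$ sufficiently small. Each defining equation of $\mathcal U$ is violated at $\bar u$ by an integer multiple of $b$ of size at most $6\delta$, so $\bar u\in\mathcal U$. Inequality (12) also gives $2\bar o+\bar t\ge\mathrm{opt}-3\delta-3s\eta$, which forces $2\bar o+\bar t=\mathrm{opt}$. Thus $\bar t=b$ exactly when the instance is satisfiable.

For small $\eta$, the gap $g_f=u-e$ is within Euclidean distance $1$ of $\bar u$. Take $L=CN$ with $C=C(b,\varepsilon)$ large. A prediction with RMS error at most $b-\varepsilon$ then satisfies
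$$\|\hat g_f-\bar u\|\le(b-\varepsilon)\sqrt m+1<b\sqrt L .$$
By Cauchy–Schwarz, the average of its last $L$ entries has the sign of $\bar t$. This decides the instance in polynomial time. ∎
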